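# How Finely Can Racial Disparities Be Adjusted When Surname Is the Instrument?

Claude

*Autonomous unpublished manuscript*

## Abstract

Audits often compare racial groups after adjusting for a variable such as creditworthiness. The BIRDiE method of McCartan et al. (2025) identifies such comparisons without individual race, using surname as an instrument. We determine how accurately any method can estimate them when the adjustment variable has $d$ levels. We consider two racial groups and a binary outcome under the BIRDiE assumptions. We also assume a fixed overlap between the groups at every level and a nondegenerate Census table of race by location. With $N$ records, the minimax root mean squared error has the order of

$$
\min\left\{1,\ \frac1{\sqrt{N\rho}}+\max_{L\ge2}\gamma^L\min\Big(1,\frac{L\,d^{1-1/L}}{N\rho}\Big)+\frac{d}{N\log d}\right\}.
$$

Here $\rho\in(0,1]$ measures how well surnames predict race, and $\gamma<1$ is an explicit function of the overlap. In particular, no method is consistent unless $N\rho\ge d^{1-o(1)}$. Yet weak surnames need not cost anything in order of magnitude. When $N\approx d^\alpha$ with $1<\alpha<2$, they attain the same rate as observed race exactly when $\rho\gtrsim(\log d)^{3/2}\exp\{-2\sqrt{\log(1/\gamma)\log d}\}$.

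***Keywords*** BISG • conditional disparity • instrumental variable • minimax lower bound • polynomial approximation

## 1 Introduction

Whether a racial gap survives adjustment for other characteristics is a central question in audits of lending, hiring and taxation. The records under audit often omit race. Analysts therefore impute it from names and addresses, usually by Bayesian Improved Surname Geocoding (BISG; Elliott et al., 2008). Treating these imputations as race biases both raw and adjusted comparisons (Chen et al., 2019; Xin et al., 2026). Without further assumptions, disparities are only partially identified (Kallus et al., 2022).

McCartan et al. (2025) restore identification by assuming that surname is unrelated to the outcome once race and location are fixed. Their method, BIRDiE, also accommodates an additional variable $W$ whose distribution by race is not published by the Census. They propose a joint and a two-step procedure, and expect the second to do better when $W$ has many levels. They do not ask how many levels any procedure can handle. The question matters, because cross-classifying a few underwriting variables already produces thousands of levels, and the racial composition of each must be learned from surnames.

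Existing theory treats one difficulty at a time. Kurbucz (2026) obtains root-$N$ inference for an adjusted gap between unobserved groups, but assumes probabilities that are already calibrated given the adjustment variables. Zeng et al. (2024), the closest work to ours, study adjustment for a $d$-level covariate when group membership is observed. They show that standard estimators have error of order at most $N^{-1/2}+d/N$, and prove a lower bound of order $N^{-1/2}+d/(N\log N)$. It is natural to guess that surnames of strength $\rho$ simply replace $N$ by $N\rho$ in these expressions.

In Section 2, we show that estimators which treat each level separately do pay this price. In Section 3, we show that the guess is wrong for the best estimator. For two groups, a binary outcome and the assumptions of Section 2.1, we find the minimax rate for all $N$ and $d$ and every informative surname table, with no logarithmic gap. Three conclusions follow.

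- Neither BIRDiE procedure, nor any refinement, is uniformly consistent unless $N\rho\ge d^{1-o(1)}$ (Section 3.1).
- When $N$ is a power of $d$ strictly between $d$ and $d^2$, surnames match the rate of observed race down to a sharp threshold on $\rho$. The threshold tends to zero faster than any power of $1/\log d$ (Section 3.2).
- The optimal rate is attained by an explicit estimator that never estimates an individual's race probability given $W$ (Section 3.3).

Our tools are polynomial approximation and moment matching, as developed by Lepski et al. (1999), Cai and Low (2011), Jiao et al. (2015) and Wu and Yang (2016, 2019). The exponent $1-1/L$ is familiar from the estimation of power sums (Acharya et al., 2017). The lower bound of order $d/(N\log d)$ is due to Zeng et al. (2024), and we reprove it to allow for known Census margins. They also study known covariate distributions, and we claim no priority for the special cases in which race is observed. Our contribution is the joint dependence on $\rho$ and $d$, in both the upper and the lower bound. Section 4 concludes, and the appendix contains all proofs.

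## 2 Bias of Level-by-Level Adjustment

This section defines the problem and shows that the direct approach is badly biased when surnames are weak.

### 2.1 Setup and Assumptions

We observe $N$ i.i.d. records $(Y_i,W_i,G_i,S_i)$. The outcome $Y$ is binary, and the adjustment variable $W$ takes values in $\{1,\dots,d\}$ with $d\ge2$. Location $G$ and surname $S$ take finitely many values. Any Census covariates are included in $G$. Race $R\in\{0,1\}$ is not observed. The first three assumptions are those of McCartan et al. (2025).

**Assumption ACC** (Accurate tables). *The probabilities $\Pr(R=r,G=g)$ and $q_r(s)=\Pr(S=s\mid R=r)$ are known.*

**Assumption CI-SG** (Name and location). *$S\perp G\mid R$.*

**Assumption CI-YWS** (Exclusion of name). *$(Y,W)\perp S\mid R,G$.*

The last two together are equivalent to $S\perp(Y,W,G)\mid R$. A comparison within a level also requires both groups to be present there.

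**Assumption OV** (Overlap). *For a known $\kappa\in(0,1/2)$, every level of positive probability satisfies $\kappa\le\Pr(R=1\mid W=w)\le1-\kappa$.*

Our target is the *adjusted disparity*

$$
\tau=\sum_w\Pr(W=w)\,\Delta_w,\qquad \Delta_w=\mathbb E[Y\mid R=1,W=w]-\mathbb E[Y\mid R=0,W=w].
$$

The lower bounds need one condition on the Census table. It says that location alone does not determine race, and that the overall racial shares lie strictly inside the overlap bounds. Geography may otherwise be arbitrarily fine.

**Assumption MIX** (Nondegenerate table). *We have*

$$
\eta:=\min\Big\{\sum_g\min_r\Pr(R=r,G=g),\ \ \min_r\Pr(R=r)-\kappa\Big\}>0 .
$$

Throughout, $c$ and $C$ denote positive constants that depend only on $\kappa$, and

$$
a=1-2\kappa,\qquad \gamma=\frac{\sqrt{1-\kappa}-\sqrt\kappa}{\sqrt{1-\kappa}+\sqrt\kappa}.
$$

For example, $\kappa=0.1$ gives $\gamma=1/2$.

### 2.2 The Strength of Surnames

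We discard names of probability zero and define

$$
\rho=\frac12\sum_s\frac{\{q_1(s)-q_0(s)\}^2}{q_1(s)+q_0(s)}.
$$

This is the share of the variance of race that surname explains when the groups have equal size. We assume $\rho>0$. Observed race is the special case $S=R$, for which $\rho=1$.

Give each record the score $Z=\rho^{-1}\{q_1(S)-q_0(S)\}/\{q_1(S)+q_0(S)\}$. Summing the score against $q_1+q_0$ gives $0$, and summing it against $q_1-q_0$ gives $2$. Summing its square against $q_1+q_0$ gives $2/\rho$. Hence

$$
\mathbb E[Z\mid R,W,Y]=2R-1,\qquad \mathbb E[Z^2\mid R,W,Y]\le2/\rho. \tag{1}
$$

With $z_w=\mathbb E[Z\mid W=w]\in[-a,a]$, it follows that

$$
\Delta_w=\frac{\mathbb E[Y(1+Z)\mid W=w]}{1+z_w}-\frac{\mathbb E[Y(1-Z)\mid W=w]}{1-z_w}. \tag{2}
$$

This is the usual inversion of a known measurement model (Kuroki and Pearl, 2014).

### 2.3 Fitting Each Level Separately

Call an estimator *level-by-level* if it has the form $\sum_w(N_w/N)\hat\Delta_w$. Here $N_w$ is the number of records at level $w$, and $\hat\Delta_w\in[-1,1]$ depends only on those records and the Census tables. Fitting a BIRDiE model separately within each level, with any fixed prior, gives such an estimator.

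**Proposition 2.1** (Bias of level-by-level estimators). *Suppose that Assumption MIX holds, $d\ge3$ and $\rho\le1/8$. For every level-by-level estimator, some law satisfying Assumptions ACC, CI-SG, CI-YWS and OV gives it absolute bias at least $c\eta\min\{1,d/(N\rho)\}$.*

The proposition does not cover fits that share information across levels. We now ask how much such sharing can gain.

## 3 Optimal Adjustment

### 3.1 The Minimax Rate

Fix the Census tables, and let

$$
\mathfrak R=\inf_{\hat\tau}\ \sup\ \{\mathbb E(\hat\tau-\tau)^2\}^{1/2},
$$

where the supremum is over all laws satisfying Assumptions ACC, CI-SG, CI-YWS and OV. Define $\mathfrak R_W$ in the same way for estimators that are also told the distribution of $W$. Define $\mathfrak R_{RW}$ for estimators that are told the joint distribution of $(R,W)$. Put

$$
\varepsilon_1=\frac1{\sqrt{N\rho}},\qquad
\varepsilon_2=\max_{L\in\{2,3,\dots\}}\gamma^L\min\Big\{1,\frac{L\,d^{1-1/L}}{N\rho}\Big\},\qquad
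\varepsilon_3=\frac d{N\log d}.
$$

**Theorem 3.1** (Minimax rates). *For all $N\ge1$, $d\ge2$ and all Census tables with $\rho>0$ that satisfy Assumption MIX,*

$$
\mathfrak R_{RW}\asymp\min\{1,\varepsilon_1\},\qquad
\mathfrak R_W\asymp\min\{1,\varepsilon_1+\varepsilon_2\},\qquad
\mathfrak R\asymp\min\{1,\varepsilon_1+\varepsilon_2+\varepsilon_3\}.
$$

*In each case, the risk lies between $c\eta$ and $C$ times the stated rate.*

Each term therefore has its own source. The first is present even when $W$ is tabulated by race. The second is the price of learning the racial composition of the levels. The third is the price of learning their sizes, and it does not involve $\rho$. The constants do not depend on the number of surnames or locations.

**Corollary 3.2** (Consistency). *In the setting of Theorem 3.1, fix $\kappa$ and let $\eta$ stay bounded away from zero. Then $\mathfrak R\to0$ if and only if*

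$$
\frac{N\log d}{d}\to\infty\qquad\text{and}\qquad \frac{N\rho}{d^{1-\delta}}\to\infty\ \text{ for every }\delta\in(0,1).
$$

*The second condition alone is necessary and sufficient for $\mathfrak R_W\to0$.*

### 3.2 When Surnames Are as Good as Race

Let $\mathfrak R^{\rm obs}$ be the value of $\mathfrak R$ when race is recorded, and define

$$
\rho^*(d)=(\log d)^{3/2}\exp\Big\{-2\sqrt{\log(1/\gamma)\,\log d}\Big\}.
$$

**Corollary 3.3** (Critical surname strength). *Consider the setting of Theorem 3.1.*

*(a) If $\rho\ge\rho^*(d)$ and $N\le\rho d^2/\log^2d$, then $\mathfrak R\le(C/\eta)\,\mathfrak R^{\rm obs}$.*

*(b) Fix $\kappa$ and $\alpha\in(1,2)$. Let $d\to\infty$ with $N=\lceil d^\alpha\rceil$ and $\eta$ bounded away from zero. Then $\mathfrak R/\mathfrak R^{\rm obs}$ stays bounded if and only if $\rho/\rho^*(d)$ stays bounded away from zero.*

The constant in part (a) does not depend on $\rho$. Thus, in the regime of part (b), any fixed informative surname table eventually comes within a factor $C/\eta$ of observed race. In the same regime, for fixed $\rho\le1/8$, level-by-level estimators lose a factor of order at least $(\log d)/\rho$.

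The explanation is that, with many levels, the error is mostly bias from sparse levels. Surnames add variance, and variance averages out across levels provided the level estimates are not forced into $[-1,1]$. Below $\rho^*(d)$, the added variance is too large to average out.

### 3.3 The Estimator

Let $T_j$ be the Chebyshev polynomial of degree $j$, and let $b_0=(1-a^2)^{-1/2}$. Since $a=2\gamma/(1+\gamma^2)$, the series for the Poisson kernel gives

$$
\frac1{1-ax}=b_0\Big\{1+2\sum_{j\ge1}\gamma^jT_j(x)\Big\},\qquad |x|\le1. \tag{3}
$$

Set $V_L=YZ$ for odd $L$ and $V_L=-Y$ for even $L$. Substituting (3) into (2) yields

$$
\Delta_w=\sum_{L\ge1}\beta_LD_{Lw},\qquad D_{Lw}=\mathbb E[V_L\mid W=w]\;T_{L-1}(z_w/a), \tag{4}
$$

where $\beta_1=2b_0$ and $\beta_L=4b_0\gamma^{L-1}$ for $L\ge2$. Note that $|D_{Lw}|\le1$.

The term $D_{Lw}$ is a product of $L$ means, so it can be estimated without bias from $L$ records. Suppose that level $w$ has $M\ge L\ge2$ records. Form $L$ disjoint blocks of size $\lfloor M/L\rfloor$, numbered $0,\dots,L-1$, and write a bar for a block mean. With $x_1,\dots,x_{L-1}$ the roots of $T_{L-1}$, define

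$$
U_{Lw}=2^{L-2}\,\bar V_L^{(0)}\prod_{\ell=1}^{L-1}\big(\bar Z^{(\ell)}/a-x_\ell\big).
$$

Let $U_{1w}$ be the mean of $V_1$ in the level, and let $U_{Lw}=0$ if $M<L$.

**Lemma 3.4** (Variance of one term). *There is $C_0\ge1$, depending only on $\kappa$, such that for $M\ge L\ge2$,*

$$
\mathbb E[U_{Lw}\mid M]=D_{Lw},\qquad \operatorname{Var}(U_{Lw}\mid M)\le2\gamma^{-L}(u+u^L),\qquad u=\frac{C_0L}{\rho M}.
$$

Levels with fewer than $L$ records cannot contribute to term $L$. We compensate by reweighting other small levels, adapting an idea that Wu and Yang (2019) use to count unseen categories.

**Lemma 3.5** (Extrapolation weights). *For integers $L\ge2$ and $K\ge1$, there is an explicit function $\phi$ on the nonnegative integers such that:*

1. *$\phi(j)=0$ for $j<L$, and $\phi(j)=j$ for $j\ge2KL$;*
2. *$|\phi(j)|$ and $|\phi(j)-j|$ are at most $e^{4KL}$ for $j<2KL$;*
3. *$|\mathbb E\phi(M)-t|\le6L^3/K$ for $M\sim\mathrm{Poisson}(t)$ and every $t\ge0$.*

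Put $A=4e^2C_0/\gamma$, $A'=2(10+\log A)$ and $K_L=\lfloor\log d/(A'L^2)\rfloor$. Take $\phi_1(j)=j$. Each degree $L\ge2$ receives one of two kinds of weight.

- **Extrapolated.** If $K_L\ge1$ and $1/\rho\le d^{1/(L+1)}$, take $\phi_L$ from Lemma 3.5 with $K=K_L$.
- **Truncated.** Otherwise, take $\phi_L(j)=j\,\mathbf 1\{j\ge m_L\}$ with $m_L=L\max\{1,A\,d^{-1/L}/\rho\}$.

To make the levels independent, let $n=N/2$, draw $N'\sim\mathrm{Poisson}(n)$ and use the first $N'$ records. Report $0$ if $N'>N$. Otherwise, let $M_w$ be the resulting count at level $w$, let $\varepsilon=\varepsilon_1+\varepsilon_2+\varepsilon_3$, and report

$$
\hat\tau=\frac1n\sum_{L:\ \gamma^{L+1}>\varepsilon}\beta_L\sum_{w=1}^d\phi_L(M_w)\,U_{Lw}, \tag{5}
$$

clipped to $[-1,1]$. This estimator attains the rate for $\mathfrak R$ in Theorem 3.1. It does not use location.

### 3.4 Why No Estimator Does Better

The term $\varepsilon_2$ comes from two populations whose level compositions have the same first $L-1$ moments. By (3), their average gaps can still differ by order $\gamma^L$. If each level has about $t$ records, the surnames in one level give a $\chi^2$ divergence of roughly $(Ct\rho/L)^L$. All $d$ levels together therefore cannot separate the populations until $t$ reaches order $Ld^{-1/L}/\rho$. Levels of this size hold a share $dt/N$ of the population, which produces the $L$th term of $\varepsilon_2$. Appendix A.3 gives the full argument.

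## 4 Discussion

For two groups under overlap, we have found how far BIRDiE's extension to additional variables can be pushed without further modeling assumptions. The cost of not observing race is not captured by a single effective sample size. With few levels, it inflates the error by a factor of order $\rho^{-1/2}$, provided $N\rho\ge1$. With many levels, it can leave the rate unchanged.

### 4.1 Recommendations for Practitioners

- **Do not average separate fits to sparse levels.** With weak surnames, a level needs many more than $1/\rho$ records before the worst-case bias of such a fit is small.
- **Look for tabulations of the adjustment variable by race.** These remove all dependence on $d$. Finer geocoding does not change the rate as long as $\eta$ stays bounded below.
- **Examine the outcome model when $N\rho$ is far below $d$.** In that range, uniform accuracy must come from structure beyond the identifying assumptions, such as a correctly specified mixed-effects model.

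### 4.2 Future Research

Our results concern worst-case rates with exact Census tables. We have not optimized the constants in (5) or evaluated it on data, and it requires a value for $\kappa$. With more than two groups, surnames separate some pairs much better than others, and the sharp rate remains open. We also do not know whether the ratio in Corollary 3.3(b) tends to one for fixed $\rho$.

## References

Acharya, J., Orlitsky, A., Suresh, A. T. and Tyagi, H. (2017). Estimating Rényi entropy of discrete distributions. *IEEE Transactions on Information Theory* 63.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* 39.

Chen, J., Kallus, N., Mao, X., Svacha, G. and Udell, M. (2019). Fairness under unawareness: assessing disparity when protected class is unobserved. *Conference on Fairness, Accountability, and Transparency*.

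DLMF. *NIST Digital Library of Mathematical Functions*, §18.14.

Elliott, M. N., Fremont, A., Morrison, P. A., Pantoja, P. and Lurie, N. (2008). A new method for estimating race/ethnicity and associated disparities where administrative records lack self-reported race/ethnicity. *Health Services Research* 43.

Jiao, J., Venkat, K., Han, Y. and Weissman, T. (2015). Minimax estimation of functionals of discrete distributions. *IEEE Transactions on Information Theory* 61.

Kallus, N., Mao, X. and Zhou, A. (2022). Assessing algorithmic fairness with unobserved protected class using data combination. *Management Science* 68.

Kurbucz, M. T. (2026). Identification of latent group effects under conditional calibration. arXiv:2604.08798.

Kuroki, M. and Pearl, J. (2014). Measurement bias and effect restoration in causal inference. *Biometrika* 101.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113.

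McCartan, C., Fisher, R., Goldin, J., Ho, D. E. and Imai, K. (2025). Estimating racial disparities when race is not observed. *Journal of the American Statistical Association* 120, 2140–2153. arXiv:2303.02580.

Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory* 62.

Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics* 47.

Xin, X., Hooker, G. and Huang, F. (2026). How proxy race distorts regression-based fairness audits. arXiv:2603.17106.

Zeng, Z., Balakrishnan, S., Han, Y. and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.

## A Proofs

### A.1 The Two Lemmas

**Proof of Lemma 3.4.** Given $M$, the blocks are independent. Since $T_{L-1}(x)=2^{L-2}\prod_\ell(x-x_\ell)$, the estimator is unbiased.

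By (1), each of its $L$ random factors has variance at most $v=4L/(a^2\rho M)$. Write $x=z_w/a$ and $\mu=\mathbb E[V_L\mid W=w]$. The variance of the product is at most $\Psi(v)-\Psi(0)$, where

$$
\Psi(v)=4^{L-2}(\mu^2+v)\prod_\ell\{(x-x_\ell)^2+v\}=(\mu^2+v)\,\big|T_{L-1}(x+i\sqrt v)\big|^2 .
$$

The set $\{(\zeta+\zeta^{-1})/2:1\le|\zeta|\le\gamma^{-1/2}\}$ is a complex neighborhood of $[-1,1]$. On it, $|T_j|=|\zeta^j+\zeta^{-j}|/2\le\gamma^{-j/2}$. Choose $v_0\in(0,1]$, depending only on $\kappa$, so that this set contains $[-1,1]+i\sqrt{v_0}$. Then $\Psi(v_0)\le2\gamma^{-L}$.

The polynomial $\Psi$ has degree $L$ and nonnegative coefficients. Hence $\Psi(v)-\Psi(0)\le\Psi(v_0)\max\{u,u^L\}$ with $u=v/v_0$. Take $C_0=4/(a^2v_0)$. ∎

**Proof of Lemma 3.5.** Let $\Lambda_K(x)=\sum_j\binom Kj(-x)^j/j!$ be the Laguerre polynomial. We use the classical inequality $|L_k^{(\alpha)}(x)|\le\binom{k+\alpha}{k}e^{x/2}$ for generalized Laguerre polynomials with $x,\alpha\ge0$ (DLMF 18.14.8). Since $\Lambda_K=L_K^{(0)}$ and $\Lambda_K'=-L^{(1)}_{K-1}$, it gives $|\Lambda_K(x)|\le e^{x/2}$ and $|\Lambda_K'(x)|\le Ke^{x/2}$.

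The polynomial $f(x)=\{1-\Lambda_K(x)\}/(Kx)$ therefore satisfies

$$
f(0)=1,\qquad |f(x)|\le e^{x/2}\min\{1,2/(Kx)\}\quad(x>0).
$$

Define

$$
H(t)=1-\{1-f(t/L^2)^2\}^{L-1},\qquad Q(t)=H(t)\sum_{j=0}^{L-2}\frac{t^j}{j!},
$$

and set $\phi(0)=0$ and $\phi(j)=j\{1-Q^{(j-1)}(0)\}$ for $j\ge1$.

*Property 1.* We have $Q(t)=e^t+O(t^{L-1})$ at zero, and $\deg Q\le L-2+2(K-1)(L-1)<2KL-1$.

*Property 2.* The Taylor coefficients of $f$ are bounded in absolute value by those of $2^{K-1}e^x$. Since $2(L-1)/L^2\le1/2$, those of $H$ are bounded by those of $4^{KL}e^{t/2}$. Those of $Q$ are then bounded by those of $4^{KL}e^{3t/2}$. Thus $|Q^{(j)}(0)|\le9^{KL}$ for $j<2KL$. Finally, $2KL(1+9^{KL})\le e^{4KL}$.

*Property 3.* We have

$$
t-\mathbb E\phi(M)=te^{-t}Q(t)=t\,H(t)\Pr(M\le L-2).
$$

With $x=t/L^2$, we have $|1-f(x)^2|\le e^x$ and $f(x)^2\le2e^x/(Kx)$. Writing $H=f^2\sum_{j=0}^{L-2}(1-f^2)^j$ gives $t|H(t)|\le(2L^3/K)e^{t/L}$. Markov's inequality applied to $(1-1/L)^M$ gives $\Pr(M\le L-2)\le e\cdot e^{-t/L}$. The product is at most $2eL^3/K$. ∎

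### A.2 Upper Bounds in Theorem 3.1

For $\mathfrak R_{RW}$, each $z_w$ is known. By (1) and (2), the sample mean of

$$
Y\Big\{\frac{1+Z}{1+z_W}-\frac{1-Z}{1-z_W}\Big\}
$$

is unbiased and has variance at most $C/(N\rho)$. In all three problems, the estimator $0$ has risk at most one.

For the other two bounds we use (5). For $\mathfrak R_W$ we take $\varepsilon=\varepsilon_1+\varepsilon_2$ and the weights of Case 3 below. The event $N'>N$ has probability at most $(e/4)^{N/2}\le C\varepsilon_1^2$, and clipping only reduces the error. We may therefore analyze the unclipped estimator under exact Poisson sampling. The levels are then independent, with $M_w\sim\mathrm{Poisson}(t_w)$ and $t_w=n\Pr(W=w)$.

Let $\mathcal D=\{L\ge2:\gamma^{L+1}>\varepsilon\}$. If $L\in\mathcal D$ and $j\in\{L,L+1\}$, then $\gamma^j>\varepsilon_2$. The minimum in the $j$th term of $\varepsilon_2$ must then be its second argument, so

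$$
\gamma^j\,j\,d^{-1/j}/\rho\le N\varepsilon/d. \tag{6}
$$

We drop the index $w$. We will exhibit numbers $m_L$, $L\in\mathcal D$, such that for every level:

$$
\begin{aligned}
&\text{(i)}&&\gamma^Lm_L\le CN\varepsilon/d,\\
&\text{(ii)}&&\textstyle\sum_{L\in\mathcal D}\beta_L|\mathbb E\phi_L(M)-t|\le CN\varepsilon/d,\\
&\text{(iii)}&&\operatorname{Var}\{\phi_L(M)U_L\}\le C\big(\gamma^{-L}Lt/\rho+4^{-L}d\,m_L^2\big).
\end{aligned}
$$

These suffice. By (4), the degrees omitted from (5) contribute bias at most $C\varepsilon$. Degree one, if included, is unbiased and has standard deviation at most $C\varepsilon_1$. Summing (ii) over the $d$ levels bounds the remaining bias by $C\varepsilon$. Now sum (iii) over levels, use $\sum_wt_w=n$, and apply Minkowski's inequality across degrees. By (i), the remaining standard deviation is at most

$$
C\sum_{L\in\mathcal D}\Big\{\gamma^{L/2}\sqrt{L/(n\rho)}+2^{-L}\gamma^Lm_L\,d/n\Big\}\le C\varepsilon .
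$$

To verify (iii) we use the following consequence of Lemma 3.4:

$$
\operatorname{Var}\{\phi_L(M)U_L\}\le\operatorname{Var}\phi_L(M)+2\gamma^{-L}\,\mathbb E\big[\phi_L(M)^2(u+u^L)\mathbf 1\{M\ge L\}\big]. \tag{7}
$$

**Case 1: truncated degrees.** Use the $m_L$ of Section 3.3. By (6), condition (i) reduces to $\gamma^LL\le CN\varepsilon/d$. There are two ways for a degree to be truncated.

- If $K_L=0$, then $\gamma^LL\le A'\gamma^LL^3/\log d\le CN\varepsilon_3/d$.
- If $1/\rho>d^{1/(L+1)}$, then $L\le(L+1)d^{-1/(L+1)}/\rho$, and (6) applies with $j=L+1$.

The truncated degrees contribute $\mathbb E[M\sum_L\beta_L\mathbf 1\{M<m_L\}]$ to (ii). For a given $M$, let $L'$ be the smallest truncated degree in $\mathcal D$ with $M<m_{L'}$, if there is one. The quantity inside the expectation is at most $C\gamma^{L'}m_{L'}$, which is controlled by (i).

For (iii), we have $\operatorname{Var}\phi_L(M)\le2t+2m_Lt\le CLt/\rho$ and $M^2u=C_0LM/\rho$. Since $L\ge2$, the quantity $M^2u^L$ is nonincreasing in $M$. For $M\ge m_L$ it is therefore at most

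$$
m_L^2\Big(\frac{C_0L}{\rho m_L}\Big)^L\le m_L^2\,d\,(\gamma/4)^L .
$$

Now (7) gives (iii).

**Case 2: extrapolated degrees.** Write $K=K_L$ and set $m_L=6L^3/K\le CL^5/\log d$. Then $\sum_L\gamma^Lm_L\le C/\log d=CN\varepsilon_3/d$. This gives (i), and by Lemma 3.5 it bounds the contribution of these degrees to (ii).

Lemma 3.5 also gives $\operatorname{Var}\phi_L(M)\le2t+2e^{8KL}$. For $M\ge L$, we have $u\le C_0/\rho$ and $M^2u^L\le L^2(C_0/\rho)^L$. Considering $M<2KL$ and $M\ge2KL$ separately, we get

$$
\phi_L(M)^2(u+u^L)\le C_0LM/\rho+2e^{8KL}(C_0/\rho)^L .
$$

Hence (7) is at most $C\gamma^{-L}Lt/\rho+C\,4^{-L}e^{8KL}A^L\rho^{-L}$.

For an extrapolated degree, $\rho^{-L}\le d\cdot d^{-1/(L+1)}$ and $\log d/(L+1)\ge(10+\log A)KL$. Therefore $e^{8KL}A^L\rho^{-L}\le d\,e^{-2KL}\le d\,m_L^2$, which proves (iii). Cases 1 and 2 complete the bound for $\mathfrak R$.

**Case 3: known level sizes.** Set $m_L=ALd^{-1/L}/\rho$. At a level with $t<m_L$, take $\phi_L=0$. At any other level, take

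$$
\phi_L(M)=t\,\frac{\mathbf 1\{M\ge j\}}{\Pr(M\ge j)},\qquad j=\max\{L,t/2\}.
$$

Condition (i) follows from (6). The left side of (ii) is $t\sum_L\beta_L\mathbf 1\{t<m_L\}$, which is bounded as in Case 1.

For (iii), we may assume $t\ge m_L$, so that

$$
t^2\Big(\frac{AL}{4\rho t}\Big)^L\le4^{-L}d\,m_L^2. \tag{8}
$$

If $t\le2L$, then $\Pr(M\ge L)\ge e^{-t}t^L/L!\ge\{t/(e^2L)\}^L$. Also $\mathbb E[U_L^2\mid M]\le5\{C_0/(\gamma\rho)\}^L$. The second moment of $\phi_L(M)U_L$ is thus at most five times the left side of (8).

If $t>2L$, then $\Pr(M<t/2)\le e^{-t/8}\le e^{-1/2}$. Hence $\operatorname{Var}\phi_L(M)\le Ct$ and $\mathbb E\phi_L(M)^2\le Ct^2$. Wherever $\phi_L(M)\ne0$, we have $u\le2C_0L/(\rho t)$. So (7) and (8) give (iii). ∎

### A.3 Lower Bounds in Theorem 3.1

We first remove the Census table of race by location. In the *balanced problem* there is no location variable, $W$ has $d-1$ levels, and $\Pr(R=1)=1/2$. Overlap holds, and surnames are drawn from $q_R$ independently of $(W,Y)$ given $R$.

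**Lemma A.1** (Reduction). *Each of $\mathfrak R$, $\mathfrak R_W$ and $\mathfrak R_{RW}$ is at least $\eta$ times its counterpart in the balanced problem.*

*Proof.* Let $\bar G$ be the distribution on locations proportional to $\min_r\Pr(R=r,G=g)$. Given a balanced law, generate a record as follows. With probability $\eta$, draw a balanced record and attach an independent location from $\bar G$. Otherwise, set $W=d$ and $Y=0$, draw $(R,G)$ from

$$
\{\Pr(R=r,G=g)-\eta\bar G(g)/2\}/(1-\eta),
$$

and draw $S$ from $q_R$.

By the definition of $\eta$, the displayed expression is a distribution that gives each race probability at least $\kappa$. The resulting law matches the Census tables, satisfies all assumptions, and has $\eta$ times the original disparity. Its records can be simulated from balanced records. Its distributions of $W$ and $(R,W)$ are determined by the corresponding balanced ones. ∎

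We use the following standard form of Le Cam's method. For a finite measure $\nu$ on $(R,W,Y)$, write $\tau(\nu)$ for the disparity of its normalization.

**Lemma A.2** (Two priors). *Let $\nu_+$ and $\nu_-$ be random measures of mass at least $5N$ whose normalizations lie in a given model. Let $\Pi_\pm$ be the marginal law of the observed part of a Poisson process of records with intensity $\nu_\pm$. Suppose that $\mathrm{TV}(\Pi_+,\Pi_-)\le1/4$. Suppose also that there are numbers with $|\tau_+-\tau_-|=4\delta>0$ such that $|\tau(\nu_\pm)-\tau_\pm|\le\delta$ with probability at least $7/8$. Then the minimax risk from $N$ records is at least $\delta/3$.*

*Proof.* The process has fewer than $N$ points with probability at most $2^{N-1}e^{-5N/2}<1/8$. Otherwise, given $\nu$, its first $N$ points in random order are i.i.d. Apply an estimator with worst-case risk $\mathfrak r$ to them, and guess the sign whose $\tau_\pm$ is nearer. Each error probability is at most $1/4+\mathfrak r^2/\delta^2$. Their sum is at least $3/4$, so $\mathfrak r^2\ge\delta^2/8$. ∎

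If all the measures share one distribution of $W$, or of $(R,W)$, the lemma also applies to estimators that know it. In the following steps, a *filler* is a level with $Y=0$ and equal racial shares.

**Step 1: the term $\varepsilon_1$.** Use a single balanced level with $\Pr(Y=1\mid R)=\{1+\theta(2R-1)\}/2$, so that $\tau=\theta$. A direct calculation shows that the law of $(S,Y)$ has $\chi^2$ divergence $\theta^2\rho$ from its law at $\theta=0$.

Compare $\theta=0$ with $\theta=\min\{1,\varepsilon_1\}/5$, each with mass $5N$. The Poisson processes have $\chi^2$ divergence at most $e^{1/5}-1<1/4$, and hence total variation at most $1/4$. The law of $(R,W)$ is the same in both. So all three balanced risks are at least $c\min\{1,\varepsilon_1\}$.

If $d$ is bounded by a constant depending on $\kappa$, then $\varepsilon_2+\varepsilon_3\le C\varepsilon_1$. We therefore assume from now on that $d$ is large.

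**Step 2: the term $\varepsilon_2$.** Let $L_1\ge2$ be the largest integer with $\gamma^{L_1}\ge d^{-1/4}$. Then $d^{1/L_1}\le\gamma^{-6}$. For $L>L_1$, the $L$th term of $\varepsilon_2$ is at most $\gamma^{L-L_1-6}L/L_1\le C$ times the term at $L_1$. It is thus enough to treat each $L$ with $2\le L\le L_1$.

*The priors.* Let $\omega$ be the arcsine distribution on $[-1,1]$. Put

$$
k=\lfloor d/2\rfloor-1,\qquad t=\min\Big\{\frac{Ld^{-1/L}}{100\rho},\ \frac Nd\Big\}.
$$

Under the prior with sign $\pm$, draw $k$ independent values $x$ from $\{1\pm T_L(x)\}\,\omega(dx)$. Each value determines a pair of levels with the following intensities. The combination $R=1$, $Y=1$ has intensity zero.

| | $R=1,\ Y=0$ | $R=0,\ Y=0$ | $R=0,\ Y=1$ |
|---|---|---|---|
| First level | $t(1+ax)/2$ | $ta(1-x)/2$ | $t\kappa$ |
| Second level | $t(1-ax)/2$ | $t(1+ax)/2$ | $0$ |

Each level has mass $t$ and satisfies overlap, and each pair is racially balanced. Add a filler that brings the total mass to $5N$. This uses at most $d-1$ levels, and the distribution of $W$ is not random.

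*Separation.* The first level of a pair has $\Delta=-2\kappa/(1-ax)\in[-1,0]$, and the second has $\Delta=0$. By (3) and the orthogonality of the Chebyshev polynomials, the prior means of $\tau$ are

$$
\tau_\pm=-\frac{2\kappa b_0kt}{5N}(1\pm\gamma^L).
$$

The prior standard deviation is at most $t\sqrt k/(5N)$. Since $\gamma^L\ge d^{-1/4}$, Chebyshev's inequality gives the concentration required by Lemma A.2 for large $d$, with

$$
\delta=\frac{\kappa b_0kt\gamma^L}{5N}\ge c\,\gamma^L\min\Big\{1,\frac{Ld^{1-1/L}}{N\rho}\Big\}.
$$

*Indistinguishability.* Within a pair, an observed record $o=(w,s,y)$ has intensity of the form $\mu(o)\{1+x\xi(o)\}$. Nonnegativity for all $|x|\le1$ gives $|\xi|\le1$. Constancy of the total mass gives $\sum_o\mu\xi=0$.

Write $\lambda_j=\sum_o\mu\xi^j$ and $\lambda=\lambda_2$, so that $|\lambda_3|,\lambda_4\le\lambda$. From the table,

$$
\lambda=\frac{ta^2}2\sum_s\Big\{\frac{(q_1-q_0)^2}{q_1+aq_0}+\frac{(q_1-q_0)^2}{q_1+q_0}\Big\}\le2t\rho\le\frac{Ld^{-1/L}}{50}.
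$$

Let $\mathbb E_0$ refer to the Poisson process with $x=0$, and write $\xi_i$ for the values of $\xi$ at its points. The likelihood ratio at $x$ is $\ell_x=\prod_i(1+x\xi_i)$. We have

$$
\int\log(1+x\xi)\,\omega(dx)=\log\frac{1+\sqrt{1-\xi^2}}2\ge-\log(1+\xi^2).
$$

Jensen's inequality therefore gives $\int\ell_x\,\omega(dx)\ge\prod_i(1+\xi_i^2)^{-1}$.

Let $P_\pm$ be the marginal laws of the data in one pair. Their average $\bar P$ is the mixture under $\omega$. Using the Poisson identity $\mathbb E_0\prod_iF(o_i)=\exp\sum_o\mu(F-1)$, we obtain

$$
\begin{aligned}
\chi^2(P_\pm\,\|\,\bar P)
&\le\mathbb E_0\Big[\Big\{\int T_L(x)\,\ell_x\,\omega(dx)\Big\}^2\prod_i(1+\xi_i^2)\Big]\\
&=\iint T_L(x)T_L(x')\,e^{\lambda+(x+x')\lambda_3+xx'(\lambda+\lambda_4)}\,\omega(dx)\,\omega(dx').
\end{aligned}
$$

For fixed $x'$, the coefficient $h$ of $x$ in the exponent satisfies $|h|\le3\lambda$. Because $T_L$ is orthogonal to polynomials of lower degree, $|\int T_L(x)e^{hx}\omega(dx)|\le e^{|h|}|h|^L/L!$. Hence

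$$
\chi^2(P_\pm\,\|\,\bar P)\le e^{5\lambda}\frac{(3\lambda)^L}{L!}\le\frac1d\Big(\frac{3e^{1.1}}{50}\Big)^L\le\frac1{25d}.
$$

The $k\le d/2$ pairs are independent, so $\mathrm{TV}(\Pi_+,\Pi_-)\le(e^{1/50}-1)^{1/2}<1/4$. By Lemma A.2, the balanced versions of $\mathfrak R_W$ and $\mathfrak R$ are at least $c\varepsilon_2$.

**Step 3: the term $\varepsilon_3$.** Consider the problem with observed race, $d-2$ levels, overlap, and no constraint on $\Pr(R=1)$. With probability $1/2$, replace a record $(R,W,Y)$ by $(1-R,\,d-1,\,0)$. Then draw a surname from the table for the record's race, and discard race. This simulates the balanced problem and halves the disparity. It therefore suffices to prove the bound with observed race.

*A signed measure.* Let $K=\lceil\log d\rceil\ge3$, and define

$$
\mathcal J=\{1^2,2^2,\dots,K^2\}\cup\{2,3,5\},\qquad \Omega(\zeta)=\prod_{v\in\mathcal J}(1-\zeta/v),\qquad \sigma(v)=\frac1{\Omega'(v)}.
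$$

Partial fractions give $1/\Omega(\zeta)=\sum_v\sigma(v)/(\zeta-v)$. Expanding at infinity and evaluating at $\zeta=-a$, we find

$$
\sum_v\sigma(v)v^j=0\quad(0\le j\le K+1),\qquad \Big|\sum_v\frac{\sigma(v)}{v+a}\Big|=\frac1{\Omega(-a)}\ge c. \tag{9}
$$

For $j\le K$, Euler's product for the sine gives

$$
\prod_{i\le K,\ i\ne j}|1-j^2/i^2|\ \ge\ \prod_{i\ge1,\ i\ne j}|1-j^2/i^2|=\tfrac12 .
$$

Including the three extra factors, $|\Omega'(j^2)|\ge cj^4$. The same product gives $|\Omega'(v)|\ge c$ for $v=2,3,5$. Thus $\sum_v|\sigma(v)|\,v\le C_1$ for an absolute constant $C_1$.

*The priors.* Let $k=d-3$ and $b=\min\{1/(100K),N/d\}$. Under the prior with sign $\pm$, each of $k$ levels independently receives label $v$ with probability $\max\{\pm\sigma(v),0\}/C_1$, and is otherwise empty. By (9), the probability of being empty is the same under both priors.

A level with label $v$ has intensities $bv$, $bv$ and $ba$ at $(R,Y)=(1,0)$, $(0,1)$ and $(0,0)$, respectively. Its share of race $1$ lies in $[1/(2+a),1/2]\subset[\kappa,1/2]$. Add a filler of mass $5N$.

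*Separation.* A level with label $v$ has mass $b(2v+a)$. Its mass multiplied by its gap is

$$
-b\,\frac{(2v+a)v}{v+a}=-b\Big(2v-a+\frac{a^2}{v+a}\Big).
$$

The disparity is the sum of these quantities divided by the total mass. By (9), the expected total mass is the same under both priors, and it is at most $5N+3kb\le8N$. The expected numerators differ by at least $ckb$. Taking $\tau_\pm$ to be the ratios of expectations, we get $|\tau_+-\tau_-|\ge ckb/N$.

Counting an empty level as $v=0$, we have $\mathbb Ev\le1$ and $v\le K^2$. The numerator and the total mass thus have standard deviations at most $3bK\sqrt k$. The total mass is always at least $5N$, and $|\tau_\pm|\le1$. Hence the root mean square of $\tau(\nu_\pm)-\tau_\pm$ is at most $CbK\sqrt k/N$. Since $K/\sqrt k\to0$, the concentration condition of Lemma A.2 holds for large $d$.

*Indistinguishability.* In a nonempty level, the data depend on $v$ only through the sum of the first two counts, which is $\mathrm{Poisson}(2bv)$. Expand its probabilities in powers of $v$ and use (9). The two marginal laws of one level then have $\ell^1$ distance at most

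$$
\sum_{j\ge K+2}\frac{(4bK^2)^j}{j!}\le\sum_{j\ge K+2}\Big(\frac{4e}{100}\Big)^j\le9^{-K}.
$$

So $\mathrm{TV}(\Pi_+,\Pi_-)\le d\,9^{-K}\le1/4$. Lemma A.2 gives a risk of at least $ckb/N\ge c\min\{1,\varepsilon_3\}$.

Steps 1–3 and Lemma A.1 prove all the lower bounds. ∎

### A.4 Proof of Proposition 2.1

In the balanced problem, take $d-2$ levels of probability $p=\min\{1/d,1/(8N\rho)\}$ and one filler. Give each of the $d-2$ levels the law of Step 1, with either $\theta=0$ throughout or $\theta=1$ throughout. Embed both laws as in Lemma A.1. Each of these levels then has probability $p'=\eta p$, and the two disparities differ by $(d-2)p'$.

The two laws of a record from such a level have Kullback–Leibler divergence at most $\rho$. By Pinsker's inequality, the conditional means of $\hat\Delta_w$ given $N_w$ differ by at most $\sqrt{2\rho N_w}$. The remaining levels contribute equally to the mean of the estimator under both laws.

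Since $N_w$ is binomial, $\mathbb EN_w^{3/2}\le Np'\sqrt{1+Np'}$. The two means of the estimator therefore differ by at most

$$
(d-2)p'\sqrt{2\rho(1+Np')}\le(d-2)p'/\sqrt2 .
$$

One of the two absolute biases is thus at least $(d-2)p'/7\ge c\eta\min\{1,d/(N\rho)\}$. ∎

### A.5 Proofs of the Corollaries

**Corollary 3.2.** The $L$th term of $\varepsilon_2$ is at most $\gamma^L$. So $\varepsilon_2\to0$ if and only if each term tends to zero, that is, if and only if $N\rho/d^{1-1/L}\to\infty$ for every $L\ge2$. This is the second condition, and it also implies $\varepsilon_1\to0$. The first condition is $\varepsilon_3\to0$. ∎

**Corollary 3.3.** Put $\psi=\log(1/\gamma)$ and $L_*=\sqrt{\log d/\psi}$. Then

$$
L\gamma^Ld^{-1/L}=e^{-2\sqrt{\psi\log d}}\cdot L\,e^{-\psi(L-L_*)^2/L}.
$$

The second factor is at most $2L_*$ for $L\le2L_*$, and at most $Le^{-\psi L/4}\le CL_*$ for larger $L$. At $L_0=\lceil L_*\rceil+1$, it is at least $cL_*$. Consequently,

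$$
\min\Big\{\gamma^{L_0},\ c\,\varepsilon_3\frac{\rho^*(d)}\rho\Big\}\le\varepsilon_2\le C\varepsilon_3\frac{\rho^*(d)}\rho. \tag{10}
$$

Under the conditions of (a), we have $\varepsilon_1\le\varepsilon_3$ and $\varepsilon_2\le C\varepsilon_3$. Theorem 3.1 gives $\mathfrak R\le C\min\{1,\varepsilon_3\}$. Applied with $S=R$, it also gives $\mathfrak R^{\rm obs}\ge c\eta\min\{1,\varepsilon_3\}$. This proves (a).

In the regime of (b), $\mathfrak R^{\rm obs}$ has the order of $\varepsilon_3=d^{1-\alpha+o(1)}$, while $\rho^*(d)$ and $\gamma^{L_0}$ are both $d^{-o(1)}$. If $\rho/\rho^*(d)$ is bounded away from zero, then $\varepsilon_1=o(\varepsilon_3)$ and $\varepsilon_2=O(\varepsilon_3)$, so the ratio of risks is bounded. If $\rho/\rho^*(d)\to0$ along a subsequence, then (10) gives $\varepsilon_2/\varepsilon_3\to\infty$ along it, so the ratio is unbounded. ∎
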